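# Multi-Task Alignment Suffices for Transfer but Not for Learning a Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment-based methods choose a kernel shared by several tasks by comparing it with the target kernel, the average of the label matrices $yy'$. We ask whether this matrix determines a good kernel whenever one exists, and show that it does not. On $n$ inputs, we construct $n$ collections of tasks with exactly the same target kernel. Each has a kernel with nearly zero hinge risk at margin $n^{-o(1)}$. Yet, on average over the collections, no single kernel appreciably beats the zero predictor until its margin falls to order $n^{-1/2}$, which the identity kernel already attains. In the other direction, the target kernel always suffices for nonlinear transfer. If some kernel has small hinge risk at margin $\gamma$, then the leading eigenfunctions of the target kernel allow a new task to be learned from $\mathrm{poly}(1/\gamma)$ labels. Finally, we give noise-free tasks on which the target kernel itself has margin error close to chance.

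## 1 Introduction

A common strategy in Multi-Task Learning (MTL) is to learn a kernel from related tasks and share it with further ones. Kernel Target Alignment (KTA) [5, 6] does so by matching the kernel to the label matrix $yy'$, which serves as an ideal kernel. The method is inexpensive because it uses labels only in pairs. Large alignment is known to imply the existence of an accurate predictor [5]. That guarantee, however, does not compare the aligned kernel with the best one.

Yousefi et al. [19] observed that the label matrix can be a poor target in multi-task problems. They replaced it with a learned, possibly indefinite, neighborhood-defining matrix. This raises a basic question. If the tasks share a large-margin kernel, can a comparable kernel be obtained from their average label matrix, with a sufficiently good choice of base kernels, regularizer or neighborhood? For least squares approximation the answer is yes, since the leading eigenfunctions of this matrix span an optimal feature space (see [12] for a related statement in contrastive learning).

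In this paper we show that the answer for Support Vector Machines (SVMs) is no, even when all tasks share one input distribution. Every rule that turns the target kernel into a kernel can lose a superpolynomial factor in margin, and can do essentially no better than the identity kernel. The same holds for every rule that sees at most $(\log n)^{0.99}$ labels from each of arbitrarily many tasks.

We then show that the information needed for transfer is nevertheless present. The target kernel determines a list of kernels, of size independent of $n$, that contains a nearly optimal one. A polynomial number of labels from a new task suffices to learn with this list. What fails is the step of committing to a single kernel.

Section 2 gives the setting and discusses earlier work. Section 3 presents the lower bound, and Section 4 the transfer model. Section 5 treats noise-free tasks, and Section 6 concludes. All proofs are in the Supplementary Materials.

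Throughout, a prime denotes transposition, $t_+=\max(t,0)$, and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. The norm in the Reproducing Kernel Hilbert Space (RKHS) of $K$ is $\|\cdot\|_K$.

## 2 Multi-Task Learning with a Target Kernel

Let $\mathcal X$ be a set of $n$ inputs with a distribution $\mu$ of full support. A *task* is a vector $y\in\{\pm1\}^{\mathcal X}$, and an *environment* is a distribution $\nu$ on tasks. Its *target kernel* is

$$\hat K=\mathbb E_{y\sim\nu}\,yy'.$$

If $\nu$ is uniform on $y_1,\dots,y_T$, then $\sum_t\|K-y_ty_t'\|_F^2$ equals $T\|K-\hat K\|_F^2$ plus a constant. Hence alignment of a shared kernel, centered or not, uses the labels only through $\hat K$.

A *kernel* means a positive semidefinite $K$ with $K(x,x)\le1$. Its hinge risk at margin $1/B$ is

$$R_B(K,\nu)=\mathbb E_{y\sim\nu}\ \min_{\|h\|_K\le B}\ \mathbb E_{x\sim\mu}\big(1-y(x)h(x)\big)_+ .$$

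Let $R_B^*(\nu)=\min_KR_B(K,\nu)$. The zero predictor has risk $1$, and the identity kernel has risk $0$ at $B=\sqrt n$.

Pentina and Ben-David [17] showed that a shared kernel can be learned from about $B^2$ labels per task. Aliakbarpour et al. [1] and Alon et al. [3] studied how few labels per task suffice for selecting a representation from a given class. Our lower bound differs from theirs in three respects: (1) the learner may output any kernel, (2) it may give up a superpolynomial factor in margin, and (3) all tasks have the same known input distribution. Karchmer and Malach [13] studied random features drawn from the task distribution, whose limiting kernel is $\hat K$. Patel [15] separated statistical query learning from the existence of a low-dimensional embedding. In our examples a good kernel always exists.

Several ingredients of our proofs are borrowed. Low-degree polynomials that agree with parity on most inputs appear in [4], and in the non-rigidity results of [2]. Related polynomials, combined with moment matching, give quasi-polynomial lower bounds for noisy halfspaces [7, 10]. We use the factorization norm as in [14], and dual certificates in the manner of [18]. The transfer model builds on losses that are linear in the label [16] and on reconstruction from Chow parameters [8].

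## 3 The Margin Lost by Alignment

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is a constant $C$ such that the following holds for all integers $N\ge C$ and $2\le k\le N$. Let $\mu$ be uniform on $\mathcal X=\{0,1\}^N$, let $n=2^N$, and put*

$$B_0=\exp\big(C\sqrt{kN}\,\log^2N\big).$$

*There are environments $\nu_\theta$, $\theta\in\{0,1\}^N$, each uniform on a list of tasks of the same finite length, with these properties.*

1. *The joint law of the labels of any $k$ inputs does not depend on $\theta$. In particular, all the environments have the same target kernel.*
2. *$R^*_{B_0}(\nu_\theta)\le\eta$ for every $\theta$.*
3. *For every kernel $K$ and every $B>0$,*

$$\frac1n\sum_\theta R_B(K,\nu_\theta)\ \ge\ 1-\eta-\frac{3B}{\sqrt n}.$$

Consider any randomized rule that receives $\hat K$, together with at most $k$ labels from each of arbitrarily many independent tasks. By property 1, the law of its output does not depend on $\theta$. By property 3, on some $\nu_\theta$ its expected risk is at least $1-2\eta$ for $B=\eta\sqrt n/3$. In contrast, $B_0=n^{o(1)}$ whenever $k\le N^{0.99}$. For fixed $k$, an available margin $\gamma=1/B_0$ is thus degraded to

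$$\exp\Big(-\Omega\big(\log^2(1/\gamma)\,/\,(\log\log(1/\gamma))^4\big)\Big).$$

The idea of the construction is as follows. A typical label is the product of a hidden parity $\chi_\theta(x)$ and a second parity $(-1)^z$, where $z$ depends on both the task and the input. The second parity makes $\chi_\theta$ invisible to any $k$ labels. To obtain a large margin we keep this pattern only for typical values of $z$, and the truncation leaks $\chi_\theta$ with a very small amplitude.

We replace the leak by a low-degree polynomial that agrees with $\chi_\theta$ on most inputs. Such polynomials span a small space, so a small fraction of additional tasks can conceal which one was used. A nonlinear function of the leak still recovers $\chi_\theta$ on most inputs, but no fixed kernel can exploit it.

## 4 A Nonlinear Transfer Model

### 4.1 Formulation

Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions of $\hat K$ in $L_2(\mu)$, in order of decreasing eigenvalue, with $\psi_j=0$ for $j>n$. Fix $B\ge1$ and $\epsilon\in(0,1)$. Put $m=\lceil(14B/\epsilon)^2\rceil$ and $\Lambda(t)=\max(1,|t|)$.

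For a tuple $\omega=(w_1,\dots,w_m,A_1,\dots,A_m)$ of vectors in $\mathbb R^{2m}$, define

$$O_\omega(x,v)=\frac1m\sum_{i=1}^m\Lambda(\langle w_i,v\rangle)-\sum_{j=1}^m\psi_j(x)\langle A_j,v\rangle. \tag{1}$$

Let $v_\omega(x)$ be the least-norm minimizer of this convex function of $v$ over $|v|\le1$. Set $K_\omega(x,\tilde x)=\langle v_\omega(x),v_\omega(\tilde x)\rangle$.

Fix a $(B/m)$-net of the ball of radius $B$ in $\mathbb R^{2m}$ with at most $(2m+1)^{2m}$ points. Let $\mathcal K$ be the list of all $K_\omega$ whose $2m$ vectors lie in this net. The list has at most $(2m+1)^{4m^2}$ members, and it depends on $\nu$ only through $\psi_1,\dots,\psi_m$.

**Theorem 2.** *For every environment $\nu$,*

$$\min_{K\in\mathcal K}R_B(K,\nu)\le 2R_B^*(\nu)+\epsilon .$$

### 4.2 Algorithm

Given $s$ labeled examples of a new task, minimize the training error over the classifiers $\operatorname{sign}\langle w,v_\omega(x)\rangle$, where $K_\omega\in\mathcal K$ and $w\in\mathbb R^{2m}$. These classifiers realize at most $|\mathcal K|(s+1)^{2m}$ patterns on $s$ points. By Theorem 2 and the Vapnik–Chervonenkis bound, the expected error is at most $2R_B^*(\nu)+2\epsilon$ for

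$$s=O\big(B^4\epsilon^{-6}\log(2B/\epsilon)\big).$$

This number does not depend on $n$. For the environments of Theorem 1 it is $n^{o(1)}$. The guarantee is statistical, as the search over $\mathcal K$ takes exponential time.

Averaging the list gives one kernel, computed from $\hat K$, whose risk is at most $2R_B^*(\nu)+\epsilon$ at norm $B\sqrt{|\mathcal K|}$. The worst-case norm required by the best alignment rule is therefore at least quasi-polynomial in $B$, and at most exponential in a polynomial of $B$.

## 5 Noise-Free Tasks

Theorem 1 concerns the hinge risk, and its best kernels have small but nonzero risk. For the target kernel itself, which is the unconstrained optimum of alignment, both qualifications can be removed. Define the margin error

$$\mathrm{Err}_B(K,\nu)=\mathbb E_{y\sim\nu}\ \min_{\|h\|_K\le B}\ \Pr_{x\sim\mu}\big[y(x)h(x)<1\big].$$

**Theorem 3.**

*(a) For every $\eta\in(0,1/2)$ there are $c,C>0$ such that, for all large $d$, some $(\mathcal X,\mu,\nu)$ has $R^*_{B_0}(\nu)=0$ for $B_0=\exp(C\sqrt d\log d)$, while $\mathrm{Err}_B(\hat K,\nu)\ge\frac12-\eta$ for $B=e^{cd}$.*

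*(b) There is $c>0$ such that, for all large $d$, some $(\mathcal X,\mu,\nu)$ has $R^*_{B_0}(\nu)=0$ for $B_0=20d^2$, while $\mathrm{Err}_B(\hat K,\nu)\ge1/(2d^2)$ for $B=e^{cd}$.*

By part (b), the tasks can be perfectly separable at margin $\gamma$, while reaching error $\gamma$ with the target kernel requires margin $\exp(-\Omega(\gamma^{-1/2}))$.

## 6 Conclusions

The multi-task target kernel contains enough information to learn new tasks from polynomially many labels. However, no rule can always convert it into a single kernel of polynomially comparable margin. Changing the base kernels, the regularizer or the neighborhood does not help, as long as the labels enter only through this matrix.

Two questions remain open. The first is whether the worst-case loss at constant risk is quasi-polynomial or exponential. The second is whether Theorem 1 holds for perfectly separable tasks.

## Supplementary Materials

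For a function $L(x,w)$ on a finite product set, let $\gamma_2(L)$ be the least value of $\max_x|\phi(x)|\max_w|v(w)|$ over all factorizations $L(x,w)=\langle\phi(x),v(w)\rangle$. This is a norm, and tensor products show that it is submultiplicative under pointwise multiplication. A function of $x$ alone has norm equal to its maximum modulus. If $\gamma_2(L)\le B$, then some kernel $K$ has $\|L(\cdot,w)\|_K\le B$ for all $w$.

We use two standard facts.

- **Approximation of a step** (Jackson's theorem with amplification; see [9]). There is a constant $C_0$ such that, for all $\alpha,\delta\in(0,1/2)$, some polynomial $s:[-1,1]\to[0,1]$ of degree at most $C_0\alpha^{-1}\log(1/\delta)$ satisfies $s\le\delta$ on $[-1,-\alpha]$ and $s\ge1-\delta$ on $[\alpha,1]$.
- **Markov's inequality.** A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2k^2$ there.

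**Lemma 1.** *Let $I$ be a nonempty set of at most $m$ integers. There are polynomials $p,g$ of degree at most $2m$ such that*

- *$p(z)=(-1)^z$ and $g(z)=0$ for $z\in I$;*
- *$g(z)\ge3(1+|p(z)|)$ for every integer $z\notin I$.*

*Moreover, let $\|\cdot\|$ be a submultiplicative norm on functions with $\|1\|=1$. If $L\ge1$ and $\|f-t\|\le L$ for all $t\in I$, then $\|p(f)\|$ and $\|g(f)\|$ are at most $6mL^{2m}$.*

*Proof.* Let $p$ be the Lagrange interpolant of $(-1)^z$ on $I$. Put $\Pi(z)=\prod_{t\in I}(z-t)$ and $g=6m\Pi^2$. The denominators in Lagrange's formula are nonzero integers. Hence $|p|\le m|\Pi|$ and $|\Pi|\ge1$ at integers outside $I$, which gives the second property. The norm bounds follow from the product formulas. ∎

**Lemma 2.** *Let $\mathcal B$ be the unit $\ell_1$ ball of $\mathbb R^{1+Q}$, let $e_0=(1,0)$, and let $\beta>0$. There is a nonnegative measure $\rho$ on $\mathcal B$, of mass at most $e^{2k^2Q\beta}-1$, with the following property. For each $c\in[-\beta,\beta]^Q$ there is a signed measure $\sigma$ with $|\sigma|\le\rho$ such that*

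$$\int P\,d\sigma=P(1,c)-P(1,0)\quad\text{for every polynomial $P$ of degree at most $k$.}$$

*Proof.* Let $u,v\in\mathcal B$. Markov's inequality on the segments from $u$ to $\pm v$ bounds both $|\partial_{v-u}P(u)|$ and $|\partial_{-v-u}P(u)|$ by $2k^2\sup_{\mathcal B}|P|$. Half the difference of these two derivatives is $\partial_vP(u)$, so it obeys the same bound. Iterating gives

$$|\partial_{i_1}\cdots\partial_{i_j}P(e_0)|\le(2k^2)^j\sup_{\mathcal B}|P|.$$

By the Hahn–Banach and Riesz theorems, this derivative is represented by a signed measure $\sigma_{i_1\dots i_j}$ on $\mathcal B$ of total variation at most $(2k^2)^j$. Put

$$\sigma=\sum_{j=1}^k\frac1{j!}\sum_{i_1,\dots,i_j=1}^Qc_{i_1}\cdots c_{i_j}\,\sigma_{i_1\dots i_j},\qquad \rho=\sum_{j=1}^k\frac{\beta^j}{j!}\sum_{i_1,\dots,i_j=1}^Q|\sigma_{i_1\dots i_j}|.$$

Taylor's formula completes the proof. ∎

**Lemma 3.** *Let $f(z)=\int e^{-i\xi z}\,d\lambda(\xi)$ for $z\in\mathbb Z$, where $\lambda$ is a finite complex measure on $[-\pi/4,\pi/4]$. Let $E\subset\mathbb Z\setminus\{0\}$ be finite with $\sum_{t\in E}1/|t|<1/2$. Then*

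$$|f(0)|\le3\sup_{z\notin E\cup\{0\}}|f(z)|.$$

*Proof.* We use the classical multiplier

$$\varphi(z)=\Big(\frac{\sin(\pi z/4)}{\pi z/4}\Big)^2\prod_{t\in E}\cos\frac{\pi z}{2t}.$$

Its Fourier transform is supported in $(-3\pi/4,3\pi/4)$. Poisson summation therefore gives $\sum_z(-1)^z\varphi(z)f(z)=0$. The first factor of $\varphi$ sums to $4$ over $\mathbb Z$, so $\sum_{z\ne0}|\varphi(z)|\le3$. Since $\varphi(0)=1$ and $\varphi$ vanishes on $E$, the claim follows. ∎

### Proof of Theorem 1

**Parameters.** Put $\eta_0=\eta/10$, and choose $A\ge1$ with $2e^{-2A^2}\le\eta_0$. Let

$$d=4kN,\qquad q=11k,\qquad m=\lfloor2A\sqrt N\rfloor+1,\qquad \Gamma=6m(2N)^{2m}.$$

Let $\ell$ be the least integer with $\ell\ge A\sqrt d$ and

$$\delta:=e^{-\ell/(4C_0)}\le\frac{\eta_0}{8k^2\Gamma^2}. \tag{2}$$

Then $\ell=O_\eta(\sqrt{kN}+\sqrt N\log N)$, so $\ell\le d/4$ for large $N$.

**An invisible pattern.** Assign a word $a(x)\in\{1,\dots,q\}^d$ to each input so that distinct words agree in fewer than $2N$ positions. Random words achieve this, since a given pair fails with probability at most $\binom d{2N}q^{-2N}\le2^{-2N}$.

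Let $w\in\{0,1\}^{d\times q}$ be uniform, and put $z_x=\sum_iw_{i,a_i(x)}$. Then $z_x$ has the law $\mathrm{Bin}(d,1/2)$. Take the step polynomial $s$ with $\alpha=\ell/d$, and define

$$\kappa(z)=s\Big(\frac{2\ell+z-d/2}d\Big)\,s\Big(\frac{2\ell-z+d/2}d\Big),\qquad H(z)=(-1)^z\kappa(z).$$

The polynomial $\kappa$ has degree at most $d/2$ and maps $[0,d]$ into $[0,1]$. It is at least $1-2\delta$ when $|z-d/2|\le\ell$. It is at most $\delta$ on the *tail* $|z-d/2|>3\ell$, whose indicator we denote by $W(z)$.

As a function of its $d$ bits, $H(z_x)$ is the full parity times a polynomial of degree at most $d/2$. It therefore contains only characters of degree at least $d/2$. Any $k-1$ other inputs together use fewer than $2Nk=d/2$ of these bits. Consequently,

$$\mathbb E_w\big[H(z_x)\,F\big]=0 \tag{3}$$

whenever $F$ is a function of the values $z_{\tilde x}$ of at most $k-1$ inputs $\tilde x\ne x$.

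**The main tasks.** Let $u(x)=\sum_i\theta_ix_i$ and $\chi_\theta(x)=(-1)^{u(x)}$. Call $x$ *good* if $|u(x)-\frac12\sum_i\theta_i|\le A\sqrt N$, and *bad* otherwise. By Hoeffding's inequality, at most a fraction $\eta_0$ of the inputs is bad.

Apply Lemma 1 to the set of good values of $u$, and write $p_\theta=p(u)$ and $g_\theta=g(u)$. The Fourier $\ell_1$ norm of $u-t$ is at most $2N$ for $0\le t\le N$. Hence $p_\theta$ and $g_\theta$ have Fourier $\ell_1$ norm at most $\Gamma$. Both are combinations of the characters $\chi_b$ of degree at most $2m$, and there are at most $\Gamma$ such characters.

A main task is generated by drawing $w$, and then drawing the labels independently with means

$$M_\theta(x,w)=\chi_\theta(x)H(z_x)+V_\theta(x,w),$$

$$V_\theta(x,w)=W(z_x)\big(1-p_\theta(x)H(z_x)-\delta g_\theta(x)\big).$$

These means lie in $[-1,1]$. Off the tail, $M_\theta=\chi_\theta H$. On the tail, $M_\theta=1+(\chi_\theta-p_\theta)H-\delta g_\theta$. For good $x$ this equals $1$. For bad $x$ we have $|(\chi_\theta-p_\theta)H|\le\delta g_\theta/3$, so on the tail

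$$\delta(1+|p_\theta(x)|)\ \le\ \tfrac13\delta g_\theta(x)\ \le\ \Pr[y(x)=-1\mid w]\ \le\ \tfrac23\delta g_\theta(x)\ \le\ \tfrac12. \tag{4}$$

**Property 1.** Let $S$ be a set of at most $k$ inputs. Expanding the product and using (3), we find that the main tasks satisfy

$$\mathbb E\prod_{x\in S}y(x)=\mathbb E_w\prod_{x\in S}V_\theta(x,w). \tag{5}$$

Put $\Xi_0=W(z_x)$. Let $\Xi_1,\dots,\Xi_Q$ enumerate the functions

$$\chi_b(x)W(z_x)H(z_x)/\delta\qquad\text{and}\qquad\chi_b(x)W(z_x),$$

where $\chi_b$ has degree at most $2m$. Then $Q\le2\Gamma$ and $|\Xi_i|\le1$. Moreover, $V_\theta=\Xi_0+\sum_{i\ge1}c_i^\theta\Xi_i$ with $|c^\theta_i|\le\delta\Gamma$. Thus (5) equals $P_S(1,c^\theta)$, where

$$P_S(c)=\mathbb E_w\prod_{x\in S}\sum_{i=0}^Qc_i\,\Xi_i(x,w)$$

is a polynomial of degree at most $k$ that does not depend on $\theta$.

For $c\in\mathcal B$, define a *masking task* by drawing $w$ and then independent labels with means $\sum_ic_i\Xi_i(x,w)$. Its moment on $S$ is $P_S(c)$. Apply Lemma 2 with $\beta=\delta\Gamma$ to obtain $\rho$ and $\sigma_\theta$. By (2), the mass $r$ of $\rho$ is at most $\eta_0$. Taking $P=1$ shows that $\sigma_\theta(\mathcal B)=0$.

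Let $\nu_\theta$ be the mixture of the main tasks, with weight $1$, and the masking tasks, with the nonnegative weights $\rho-\sigma_\theta$, divided by $1+r$. Its moment on $S$ is

$$\frac{P_S(1,c^\theta)+\int P_S\,d(\rho-\sigma_\theta)}{1+r}=\frac{P_S(1,0)+\int P_S\,d\rho}{1+r}.$$

This does not depend on $\theta$. These moments determine the joint law of any $k$ labels.

**Property 2.** Apply Lemma 1 to the set of values $z\in\{0,\dots,d\}$ outside the tail, obtaining $\bar p$ and $\bar g$. For the main tasks, use the predictor

$$L(x,w)=\mathbf 1[x\text{ is good}]\,\big(\chi_\theta(x)\bar p(z_x)+\bar g(z_x)\big).$$

Since $\gamma_2(z_x-t)\le2d\sqrt q$ for $0\le t\le d$, we have $\log\gamma_2(L)=O(\ell\log d)$. Hence $\gamma_2(L)\le B_0$ for a suitable $C$.

For good $x$ on the tail, $y(x)=1$ and $L\ge3$, so there is no loss. For good $x$ off the tail, $L=\chi_\theta(x)(-1)^{z_x}$, and the expected loss is $1-\kappa(z_x)$. Bad inputs have loss $1$, as do masking tasks with the zero predictor. The total risk is at most

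$$\Pr[|z_x-d/2|>\ell]+2\delta+\Pr[x\text{ is bad}]+r\le4\eta_0 .$$

**Property 3.** Consider a main task, and put

$$U_x=\chi_\theta(x)\big(H(z_x)+\delta p_\theta(x)W(z_x)\big).$$

We choose weights $D_x\in[0,1]$, each a function of $(\theta,w,y(x))$, such that $\mathbb E[D_xy(x)\mid\theta,w]=U_x$.

- Off the tail, take $D_x=1$.
- On the tail with $x$ good, $y(x)=1$ and $U_x=\chi_\theta H+\delta\in[0,2\delta]$. Take $D_x=U_x$.
- On the tail with $x$ bad, (4) shows that each label has probability at least $|U_x|$. On the label with the sign of $U_x$, let $D_x$ be $|U_x|$ divided by the probability of that label. On the other label, let $D_x=0$.

Let $\phi$ be a feature map of $K$. Since $(1-t)_+\ge D_x(1-t)$, every $h$ with $\|h\|_K\le B$ satisfies

$$\frac1n\sum_x(1-y(x)h(x))_+\ \ge\ \frac1n\sum_xD_x-\frac Bn\Big|\sum_xD_xy(x)\phi(x)\Big|. \tag{6}$$

The first term on the right has expectation at least $1-\eta_0$.

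We bound the expectation of the last norm for uniformly random $\theta$. Given $(\theta,w)$, the variables $D_xy(x)-U_x$ are independent and centered, with variance at most $1$. Therefore

$$\mathbb E\Big|\sum_x(D_xy(x)-U_x)\phi(x)\Big|\le\sqrt n.$$

For any fixed $f$ with $|f|\le1$, orthogonality of characters gives

$$\mathbb E_\theta\Big|\sum_x\chi_\theta(x)f(x)\phi(x)\Big|^2=\sum_xf(x)^2K(x,x)\le n.$$

For fixed $w$, the function $U$ is $\chi_\theta H$ plus a combination of at most $\Gamma$ functions $\chi_\theta\chi_bW$. The set of indices $b$ does not depend on $\theta$, and the coefficients are at most $\delta\Gamma$ in modulus. The triangle inequality gives

$$\mathbb E\Big|\sum_xU_x\phi(x)\Big|\le(1+\delta\Gamma^2)\sqrt n\le2\sqrt n.$$

By (6), the average risk on main tasks is at least $1-\eta_0-3B/\sqrt n$. Including the masking tasks lowers this by at most $\eta_0$.

**Finite lists.** The tuples $(\nu_\theta)_\theta$ satisfying property 1 form a rational polytope, in which rational points are dense. Move to a rational point, changing each $\nu_\theta$ by at most $\eta_0$ in total variation. The inner minimum in $R_B$ lies in $[0,1]$, so each risk changes by at most $\eta_0$. Clearing denominators gives lists of equal length. ∎

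### Proof of Theorem 2

Take an optimal kernel, with feature map $\phi$ into a Hilbert space of dimension at least $2m$. Take optimal weights $w_y$ with $|w_y|\le B$. For $y\in\{\pm1\}$,

$$(1-yt)_+\le\Lambda(t)-yt\le2(1-yt)_+ . \tag{7}$$

Put $b(x)=\mathbb E_y[y(x)w_y]$ and

$$O(x,v)=\mathbb E_y\Lambda(\langle w_y,v\rangle)-\langle b(x),v\rangle.$$

By (7), $\mathbb E_xO(x,\phi(x))\le2R_B^*(\nu)$. Also, the kernel of any map $v(\cdot)$ into the unit ball has risk at most $\mathbb E_xO(x,v(x))$. We approximate $O$ by an objective of the form (1) in three steps.

First, $\Lambda-1$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and contraction, there are $w_1,\dots,w_m$ among the $w_y$ such that

$$\sup_{|v|\le1}\Big|\frac1m\sum_i\Lambda(\langle w_i,v\rangle)-\mathbb E_y\Lambda(\langle w_y,v\rangle)\Big|\le\frac{4B}{\sqrt m}.$$

Second, expand $b=\sum_j\psi_jA_j$, where $A_j=\mathbb E_y[\langle y,\psi_j\rangle_\mu w_y]$ has norm at most $B$. The random variables $\langle y,\psi_j\rangle_\mu$ are orthogonal in $L_2(\nu)$. Their second moments are the eigenvalues $\lambda_j$ of $\hat K$, which sum to $1$. Bessel's inequality gives

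$$\sum_{j>m}|A_j|^2\le\lambda_{m+1}\,\mathbb E_y|w_y|^2\le B^2/m .$$

Keeping the first $m$ terms therefore changes $b$ by at most $B/\sqrt m$ in $L_2(\mu)$.

Third, identify a subspace containing $w_1,\dots,w_m,A_1,\dots,A_m$ with $\mathbb R^{2m}$, and round these vectors to the net to obtain $\omega$. This changes the first term of (1) by at most $B/m$. It changes $\sum_{j\le m}\psi_jA_j$ by at most $B/\sqrt m$ in $L_2(\mu)$.

Together, the three steps give

$$\mathbb E_x\sup_{|v|\le1}|O(x,v)-O_\omega(x,v)|\le\frac{7B}{\sqrt m}.$$

The function $O_\omega$ depends on $v$ only through its projection onto $\mathbb R^{2m}$, so $v_\omega(x)$ minimizes it over the whole unit ball. Consequently,

$$R_B(K_\omega,\nu)\le\mathbb E_xO(x,v_\omega(x))\le\mathbb E_xO(x,\phi(x))+\frac{14B}{\sqrt m}\le2R_B^*(\nu)+\epsilon .$$

∎

### Proof of Theorem 3

In both parts, tasks are indexed by a uniform $w\in\{0,1\}^d$. An input is a pair $x=(a,\tau)$, where $a\in\{0,1\}^d$ is uniform and $\tau\subset\{0,\dots,d\}$ is an independent random set. The label $y_w(x)$ is $-1$ exactly when $z=\langle a,w\rangle$ belongs to $\tau$. Note that $\gamma_2(z)\le d$.

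Every $h$ with $\|h\|_{\hat K}\le B$ has the form $h(x)=\mathbb E_w[r(w)y_w(x)]$ with $\mathbb Er^2\le B^2$. Thus

$$h(a,\tau)=\sum_zq_a(z)\big(1-2\cdot\mathbf 1[z\in\tau]\big),\qquad q_a(z)=\mathbb E_w\big[r(w)\mathbf 1[\langle a,w\rangle=z]\big]. \tag{8}$$

Let $\tilde q_a(\xi)=\sum_zq_a(z)e^{i\xi z}$. As a function of $a$, this is the image of $r$ under the $d$-th tensor power of

$$\frac12\begin{pmatrix}1&1\\1&e^{i\xi}\end{pmatrix}.$$

For $|\xi|\le\pi$, this matrix has operator norm $\cos(\xi/4)\le e^{-\xi^2/32}$. Hence, for $0<\Omega<\pi$,

$$\zeta_a:=\frac1{2\pi}\int_{\Omega<|\xi|\le\pi}|\tilde q_a(\xi)|\,d\xi\qquad\text{satisfies}\qquad\mathbb E_a\zeta_a\le Be^{-d\Omega^2/32}. \tag{9}$$

By Fourier inversion, $q_a$ is uniformly within $\zeta_a$ of a function on $\mathbb Z$ with frequencies in $[-\Omega,\Omega]$.

Below, $w_0$ is the task to be predicted, and $r$ may depend on $w_0$. We write $z_0=\langle a,w_0\rangle$ and $\vartheta=q_a(z_0)$.

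**Part (a).** Choose $A$ and an integer $J$, both large in terms of $\eta$. Let $I=\{z:|z-d/4|\le A\sqrt d\}$, and put

$$\lambda(z)=\min\big(1,\,2J^2/\operatorname{dist}(z,I)\big),$$

with $\lambda=1$ on $I$. Declare each $z\in\{0,\dots,d\}$ *active* independently with probability $\lambda(z)$. Put each active $z$ into $\tau$ independently with probability $1/2$.

Then $\mathbb E|\tau|=O_\eta(\sqrt d)$. Let $\mu$ be the resulting law conditioned on $|\tau|\le k_0$, where $k_0=\lceil4\mathbb E|\tau|/\eta\rceil$. The conditioning changes any probability by at most $\eta/4$, so we bound the error under the unconditioned law.

The predictor $2\prod_{t\in\tau}(z-t)^2-1$ has zero hinge loss. This remains true if the product is padded to $k_0$ factors with copies of $(z+1)^2$. Its factorization norm is then at most $2(2d)^{2k_0}+1$, which gives the claimed $B_0$.

Take $\Omega=\pi/(8J)$. Fix $a$ with $z_0\in I$ and $\zeta_a<1/16$. By (8), $h=y\vartheta+h_1$, where the label $y=y_{w_0}(x)$ is a uniform sign independent of $h_1$. The inequality $yh\ge1$ holds for both signs only if $|h_1|\le\vartheta-1$. Therefore

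$$\Pr_\tau[yh\ge1]\le\tfrac12+\tfrac12\Pr_\tau[|h_1|\le\vartheta-1]. \tag{10}$$

The last term vanishes if $\vartheta<1$, so suppose $\vartheta\ge1$. Let $E=\{z\ne z_0:|q_a(z)|\ge\vartheta/4\}$. For each integer $j\in(J,2J]$,

$$\sum_{z\in E,\ j\mid z-z_0}\frac j{|z-z_0|}\ge\frac12 . \tag{11}$$

Otherwise, apply Lemma 3 to the low-frequency part of $q_a$ along $z_0+j\mathbb Z$. This gives $\vartheta-\zeta_a\le3(\vartheta/4+\zeta_a)$, and hence $\vartheta\le16\zeta_a<1$, a contradiction.

For a positive integer $v$, consider the sum of $j/v$ over its divisors $j\in(J,2J]$. This sum is at most $2J^2/v$. It is also at most $1$, because it is a sum of reciprocals of distinct integers in $[v/(2J),v/J)$. Since $|z-z_0|\ge\operatorname{dist}(z,I)$, summing (11) over $j$ yields

$$\sum_{z\in E}\lambda(z)\ge J/2.$$

By Chebyshev's inequality, at least $J/4$ points of $E$ are active, except with probability at most $8/J$. Each contributes to $h_1$ an independent uniform sign with a coefficient of modulus at least $\vartheta/4$.

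The Erdős–Littlewood–Offord inequality [11] states that a sum of $s$ independent uniform signs, with coefficients of modulus at least $\beta$, lies in any interval of length $8\beta$ with probability $O(s^{-1/2})$. The last term of (10) is therefore $O(J^{-1/2})$. Averaging over $a$ and $w_0$, and using (9),

$$\mathrm{Err}_B(\hat K,\nu)\ge\frac12-O(J^{-1/2})-2e^{-2A^2}-16Be^{-d\Omega^2/32}-\frac\eta4 .$$

This proves part (a) with $c=\Omega^2/64$.

**Part (b).** Let $\tau=\{s,\dots,t\}$ be uniform among the nonempty intervals of $\{0,\dots,d\}$. There are at most $d^2$ of them for $d\ge4$. The predictor $(2z-2s+1)(2z-2t-1)$ has zero hinge loss and factorization norm at most $20d^2$.

Let $\Omega$ be a small absolute constant, and fix $a$ with $\zeta_a<1/2$. Suppose that $yh\ge1$ for every interval. Put $S=\sum_zq_a(z)$ and $F(t)=\sum_{z\le t}q_a(z)$.

By (8), the $q_a$-mass of an interval is at least $(S+1)/2$ if it contains $z_0$, and less than $S/2$ otherwise. The full interval gives $S\ge1$. The interval $\{z_0\}$ gives $\vartheta\ge1$ and $S<2\vartheta$.

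For $t<z_0$, we obtain $F(t)<S/2$ and

$$F(t)>F(z_0-1)-S/2=F(z_0)-\vartheta-S/2>-\vartheta.$$

For $t\ge z_0$, we obtain $F(t)>S/2$ and

$$F(t)<F(z_0)+S/2<\vartheta+S.$$

Hence $|F|\le3\vartheta$ everywhere.

Fix a Schwartz function $\Phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Let $C_1$ be the total variation of $\Phi$, and put $\varphi(z)=\Omega\Phi(\Omega z)$ for $z\in\mathbb Z$. By Poisson summation, $|q_a-\varphi*q_a|\le\zeta_a$. Summation by parts gives $|\varphi*q_a|\le C_1\Omega\sup|F|$. Consequently,

$$\vartheta\le3C_1\Omega\,\vartheta+\zeta_a.$$

This contradicts $\vartheta\ge1$ when $3C_1\Omega\le1/2$. So $yh<1$ for at least one interval.

For $B=e^{d\Omega^2/64}$ and large $d$, (9) shows that $\zeta_a<1/2$ for at least half of all $a$. The margin error is therefore at least $1/(2d^2)$. ∎

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

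[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[3] Y. Alon, S. Hanneke, S. Moran and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[4] J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

[5] C. Cortes, M. Mohri and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13, 2012.

[6] N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.

[7] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[8] A. De, I. Diakonikolas, V. Feldman and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61, 2014.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 39, 2010.

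[10] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

[11] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[12] D. Johnson, A. El Hanchi and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

[13] A. Karchmer and E. Malach. The power of random features and the limits of distribution-free gradient descent. *ICML*, 2025.

[14] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combin. Probab. Comput.*, 18, 2009.

[15] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

[16] G. Patrini, F. Nielsen, R. Nock and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.

[17] A. Pentina and S. Ben-David. Multi-task and lifelong learning of kernels. *ALT*, 2015.

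[18] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.

[19] N. Yousefi, C. Li, M. Mollaghasemi, G. Anagnostopoulos and M. Georgiopoulos. Multi-task learning using neighborhood kernels. arXiv:1707.03426, 2017.
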